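# A short proof of the error estimates for two $P_1$ finite element methods for a state-constrained elliptic optimal control problem

Claude

*Autonomous unpublished manuscript*

We give a short proof of the error estimates of Brenner, Sung and Gedicke for two $P_1$ finite element methods for the distributed control of the Poisson equation under a pointwise upper bound on the state. One argument covers both methods on polygonal/polyhedral domains that need not be convex, with quasi-uniform meshes or, in two dimensions, graded meshes. The Dirichlet data and the bound belong to $W^{2,\infty}$, and the bound lies strictly above the data on the boundary.

**Keywords:** elliptic optimal control; pointwise state constraints; nonconvex domains; $P_1$ finite element; mass lumping; Ritz projection.

## 1. Introduction

Suppose that $\Omega\subset\mathbb R^d$ $(d=2,3)$ is a bounded polygonal/polyhedral domain, $y_d\in L_2(\Omega)$, $\beta>0$, and that $g,\psi\in W^{2,\infty}(\Omega)$ satisfy $\psi>g$ on $\partial\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, and set
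$$\mathring E=\{z\in H_0^1(\Omega):\Delta z\in L_2(\Omega)\}.$$
Elliptic regularity (cf. Grisvard, 1985; Dauge, 1988) provides an index $\alpha\in(\frac12,1]$, equal to $1$ for convex domains, such that
$$\|z\|_{L_\infty(\Omega)}\le C\|z\|_{H^{1+\alpha}(\Omega)}\le C\|\Delta z\|\qquad\forall z\in\mathring E.\tag{1.1}$$
Moreover, $\mathring E\subset C(\bar\Omega)\cap H^2_{\rm loc}(\Omega)$.

Once the control $u=-\Delta y$ is eliminated, the optimal control problem (cf. Casas, 1986) is to find
$$\bar y=\operatorname*{argmin}_{y\in K}\Big[\frac12\|y-y_d\|^2+\frac\beta2\|\Delta y\|^2\Big],\qquad K=\{y\in g+\mathring E:y\le\psi\text{ in }\Omega\}.\tag{1.2}$$
The optimal control is $\bar u=-\Delta\bar y$.

For smooth or convex domains, finite element methods for problems of this type were analyzed by Deckelnick & Hinze (2007), Meyer (2008), Casas *et al.* (2014) and Brenner & Sung (2017), among others. Brenner *et al.* (2020) treated general polygonal/polyhedral domains. For two $P_1$ methods, one of which uses mass lumping, they proved
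$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\big(|\ln h|^{\frac12}h+h^\tau\big),\tag{1.3}$$
where $\tau=\alpha$ on quasi-uniform meshes and $\tau=1$ on graded meshes in two dimensions. They assumed $g\in H^4(\Omega)$ and $\psi\in W^{2,\infty}(\Omega)\cap H^3(\Omega)$, which is a special case of our setting.

Their proof works with the fourth-order optimality condition, in which $P_1$ functions are not admissible test functions. It therefore lifts them into $\mathring E$, establishes global and interior error estimates for the lifting, and derives an abstract estimate in a mesh-dependent norm. Mass lumping requires a second analysis, which compares two discrete Laplace operators and uses the $H^1$ stability of the $L_2$ projection. The lifting is also central in the survey of Brenner (2020) and in the extension to discontinuous Galerkin methods by Liu *et al.* (2023).

We prove (1.3) without these steps. Since $\bar u\in H_0^1(\Omega)$, the continuous and discrete optimality conditions can be written in the same second-order form, where the choice of mass matrix does not appear. We insert one $P_1$ function into both conditions and subtract. The Lagrange multiplier is then controlled by its total mass, and mass lumping contributes a single quadrature error.

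The ingredients have precedents. Subtracting optimality systems is the traditional approach to these problems (cf. Deckelnick & Hinze, 2007), and treating $\bar y$ and $\Delta\bar y$ as separate unknowns goes back to Ciarlet & Raviart (1974). Our feasible function is a variant of the one in Brenner *et al.* (2020, Lemma 5.3), and a related Slater-type argument appears in Meyer (2008). The contribution here is the shorter route from these ingredients to (1.3).

Like Brenner *et al.* (2020), we rely on two classical facts: interior regularity for fourth-order obstacle problems and an interior maximum norm estimate for the Ritz projection. They are quoted in that paper. We include elementary proofs in two appendices, so that the whole argument rests on textbook material.

Sections 2 and 3 contain the continuous and discrete optimality conditions, and Section 4 collects estimates for the Ritz projection. Section 5 proves (1.3) and the accompanying $L_\infty$ estimates, and Section 6 offers some closing comments. The letters $C$ and $c$ stand for positive constants that may depend on the data and the family of meshes, but not on $h$.

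## 2. The continuous problem

The closed convex set $K$ contains $g-\varphi$ for a suitable $\varphi\in C_c^\infty(\Omega)$. Hence (1.2) has a unique solution, and
$$\ell(z):=(\bar y-y_d,z)-\beta(\bar u,\Delta z)\ge0\qquad\text{if }z\in\mathring E\text{ and }\bar y+z\le\psi.\tag{2.1}$$
The contact set $\mathfrak C=\{x\in\Omega:\bar y(x)=\psi(x)\}$ is compact because $\psi>g$ on $\partial\Omega$. We fix an open set $G$ with $\mathfrak C\subset G\Subset\Omega$ and a function $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $G$.

### 2.1 The Lagrange multiplier

By (2.1), $-\ell$ is a non-negative distribution, and so it is given by a non-negative measure $\nu$. If $z\in\mathring E$ vanishes near $\mathfrak C$, then $\bar y\pm tz\le\psi$ for small $t>0$, and therefore $\ell(z)=0$. Thus $\nu$ is a finite measure supported in $\mathfrak C$, and
$$\ell(z)=-\int_{\mathfrak C}z\,d\nu\qquad\forall z\in\mathring E.\tag{2.2}$$
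To pass from $C_c^\infty(\Omega)$ to $\mathring E$, note that $\ell(z)=\ell(\chi z)$ and that the mollifications of $\chi z$ converge both in $H^2(\Omega)$ and uniformly.

### 2.2 Regularity of $\bar y$ and $\bar u$

The following result goes back to Frehse (1971, 1973). Appendix A proves it under our assumptions.

**LEMMA 2.1** We have $\bar y\in W^{2,\infty}_{\rm loc}(\Omega)$ and $\bar u\in H^1_{\rm loc}(\Omega)$.

It leads to the second-order form of (2.2) (cf. Casas *et al.*, 2014; Brenner *et al.*, 2020, Section 2.3).

**LEMMA 2.2** The control $\bar u$ belongs to $H_0^1(\Omega)$, and
$$(\bar y-y_d,v)+\beta(\nabla\bar u,\nabla v)=-\int_{\mathfrak C}v\,d\nu\qquad\forall v\in H_0^1(\Omega)\cap C(\Omega).\tag{2.3}$$

*Proof.* For $v\in C_c^\infty(\Omega)$, Lemma 2.1 and integration by parts give $|\int v\,d\nu|=|\ell(\chi v)|\le C\|v\|_{H^1(\Omega)}$. Mollifying $\chi v$ extends this bound on $\int v\,d\nu$ to $H_0^1(\Omega)\cap C(\Omega)$. Hence (2.3) holds with some $p\in H_0^1(\Omega)$ in place of $\bar u$. By (2.2), $(p-\bar u,\Delta z)=0$ for all $z\in\mathring E$. Since $\Delta$ maps $\mathring E$ onto $L_2(\Omega)$, we obtain $p=\bar u$. $\square$

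## 3. The discrete problems

Let $\mathcal T_h$ be a shape-regular simplicial mesh of $\Omega$, with element diameters $h_T$ and $h=\max h_T$. We denote by $V_h$ the space of continuous piecewise linear functions and by $I_h$ the nodal interpolation operator, and we put $\mathring V_h=V_h\cap H_0^1(\Omega)$.

### 3.1 The two methods

The methods differ only in the choice of an inner product on $V_h$:
$$\langle v,w\rangle=(v,w)\qquad\text{or}\qquad\langle v,w\rangle=\int_\Omega I_h(vw)\,dx\quad\text{(mass lumping)}.$$
In both cases
$$\|v\|^2\le\langle v,v\rangle\le C\|v\|^2,\qquad|\langle v,w\rangle-(v,w)|\le Ch\|\nabla v\|\,\|w\|\qquad\forall v,w\in V_h.\tag{3.1}$$
For the lumped product, the first two inequalities follow from $v^2\le I_h(v^2)$ and scaling. For the third, the two products agree on an element where $v$ is constant, so we may subtract from $v$ its mean on each element.

Define $\Delta_h:V_h\to\mathring V_h$ by $\langle\Delta_hv,w\rangle=-(\nabla v,\nabla w)$ for all $w\in\mathring V_h$. The discrete state and control are
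$$\bar y_h=\operatorname*{argmin}_{y_h\in K_h}\Big[\frac12\|y_h-y_d\|^2+\frac\beta2\langle\Delta_hy_h,\Delta_hy_h\rangle\Big],\qquad\bar u_h=-\Delta_h\bar y_h,\tag{3.2}$$
where $K_h=\{y_h\in I_hg+\mathring V_h:y_h\le I_h\psi\}$. These are the methods (3.11) and (3.13) of Brenner *et al.* (2020).

### 3.2 Discrete optimality conditions

Since $I_h\bar y\in K_h$, problem (3.2) has a unique solution. The definition of $\Delta_h$ gives
$$(\nabla\bar y_h,\nabla w)=\langle\bar u_h,w\rangle\qquad\forall w\in\mathring V_h.\tag{3.3}$$
It also gives $\langle\Delta_h\bar y_h,\Delta_hv\rangle=(\nabla\bar u_h,\nabla v)$. For either method, the variational inequality for (3.2) therefore reads
$$(\bar y_h-y_d,v)+\beta(\nabla\bar u_h,\nabla v)\ge0\qquad\text{if }\bar y_h+v\in K_h.\tag{3.4}$$

## 4. Preliminary estimates

From now on the meshes are of one of two kinds.

- They are quasi-uniform $(d=2,3)$, and we set $\tau=\alpha$.
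- They are graded $(d=2)$, and we set $\tau=1$. This means $h_T\approx h\prod_l|c_l-c_T|^{1-\mu_l}$, where $c_T$ is the center of $T$, the $c_l$ are the reentrant corners with angles $\omega_l$, and $0<\mu_l<\pi/\omega_l$.

In both cases $\min h_T\ge ch^s$ for a fixed $s\ge1$, and $h_T\approx h$ for the elements that meet a given compact subset of $\Omega$. We write
$$\delta_h=|\ln h|^{\frac12}h+h^\tau,\qquad\lambda_h=\begin{cases}(1+|\ln h|)^{\frac12}&\text{if }d=2,\\ h^{-\frac12}&\text{if }d=3,\end{cases}$$
and note that $\delta_h\le C\lambda_hh^\tau$, which tends to $0$ with $h$.

### 4.1 Interpolation

We use the following standard estimates (cf. Babuška *et al.*, 1979; Dupont & Scott, 1980; Grisvard, 1985; Brenner & Scott, 2008):
$$\|\nabla(z-I_hz)\|+\lambda_h^{-1}\|z-I_hz\|_{L_\infty(\Omega)}\le Ch^\tau\|\Delta z\|\qquad\forall z\in\mathring E,\tag{4.1}$$
$$\|\zeta-I_h\zeta\|_{L_\infty(T)}+h_T\|\nabla(\zeta-I_h\zeta)\|_{L_\infty(T)}\le Ch_T^2|\zeta|_{W^{2,\infty}(T)}\qquad\forall\zeta\in W^{2,\infty}(T),\tag{4.2}$$
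$$\|v\|_{L_\infty(\Omega)}\le C\lambda_h\|\nabla v\|\qquad\forall v\in\mathring V_h.\tag{4.3}$$

### 4.2 The Ritz projection

For $\zeta\in H_0^1(\Omega)$, the Ritz projection $R_h\zeta\in\mathring V_h$ is determined by
$$(\nabla(\zeta-R_h\zeta),\nabla w)=0\qquad\forall w\in\mathring V_h.\tag{4.4}$$
The same equations define $R_h\bar y\in I_hg+\mathring V_h$.

**LEMMA 4.1** We have
$$\|\nabla(\bar y-R_h\bar y)\|\le Ch^\tau,\qquad\|\bar y-R_h\bar y\|\le Ch^{2\tau},\qquad\|\bar u-R_h\bar u\|\le Ch^\tau,\tag{4.5}$$
$$\|\bar y-R_h\bar y\|_{L_\infty(\Omega)}\le C\lambda_hh^\tau,\qquad\|z-R_hz\|_{L_\infty(\Omega)}\le C\lambda_hh^\tau\|\Delta z\|\quad\forall z\in\mathring E.\tag{4.6}$$

*Proof.* The first bound follows from best approximation, with (4.1) applied to $\bar y-g$ and (4.2) to $g$. We obtain (4.6) from the same facts by applying (4.3) to $I_h\bar y-R_h\bar y$ and $I_hz-R_hz$.

The $L_2$ bounds follow by duality. Let $\xi$ be $\bar y-R_h\bar y$ or $\bar u-R_h\bar u$, and let $H$ be the harmonic function with $\xi-H\in H_0^1(\Omega)$. In the first case $|H|\le Ch^2$ by (4.2) and the maximum principle, and in the second case $H=0$. If $z\in\mathring E$ solves $-\Delta z=\xi-H$, then
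$$\|\xi-H\|^2=(\nabla\xi,\nabla(z-I_hz))\le Ch^\tau\|\nabla\xi\|\,\|\xi-H\|.$$
Hence $\|\xi\|\le C(h^\tau\|\nabla\xi\|+h^2)$, which completes (4.5). $\square$

The next lemma is a case of the interior estimate of Schatz & Wahlbin (1977). It depends only on (4.4) and $\bar y\in W^{2,\infty}_{\rm loc}(\Omega)$, and it is proved in Appendix B.

**LEMMA 4.2** For sufficiently small $h$,
$$\|\bar y-R_h\bar y\|_{L_\infty(G)}\le C\big(|\ln h|h^2+\|\bar y-R_h\bar y\|\big).$$

## 5. Convergence analysis for both methods

Consider the following two members of $\mathring V_h$:
$$e=R_h\bar y-\bar y_h,\qquad\theta=R_h\bar u-\bar u_h.$$
From $-\Delta\bar y=\bar u$, (3.3) and (4.4) we obtain the error equation
$$(\nabla e,\nabla w)=\langle\theta,w\rangle+\sigma(w)\qquad\forall w\in\mathring V_h,\tag{5.1}$$
where $\sigma(w)=(\bar u,w)-\langle R_h\bar u,w\rangle$. By (3.1) and (4.5),
$$|\sigma(w)|\le\big(\|\bar u-R_h\bar u\|+Ch\|\nabla\bar u\|\big)\|w\|\le Ch^\tau\|w\|.\tag{5.2}$$

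### 5.1 The main estimate

**LEMMA 5.1** We have $\|\theta\|\le C\delta_h$.

*Proof.* Suppose first that $h$ is small. Let
$$\varepsilon=\|\bar y-R_h\bar y\|_{L_\infty(G)},\qquad y_h=R_h\bar y-2\varepsilon R_h\chi.$$
Lemma 4.2 and (4.5) give $\varepsilon\le C\delta_h^2$ and $\|\bar y-y_h\|\le C\delta_h^2$. By (4.6) we have $\frac12\le R_h\chi\le\frac32$ on $G$, so that
$$\bar y-4\varepsilon\le y_h\le\bar y\le\psi\qquad\text{on }G.\tag{5.3}$$
On $\bar\Omega\setminus G$ the function $\psi-\bar y$ has a positive minimum, and $y_h\to\bar y$ uniformly by (4.6). Thus $y_h\le\psi$ on $\bar\Omega$, and $y_h\in K_h$.

Our test function is $v=y_h-\bar y_h=e-2\varepsilon R_h\chi$. On $\mathfrak C$, where $\bar y=\psi$, the constraint $\bar y_h\le I_h\psi$ together with (5.3) and (4.2) yields
$$-v\le I_h\psi-\psi+4\varepsilon\le C\delta_h^2.$$
We subtract (3.4) from (2.3) and use (4.4) to replace $\bar u$ by $R_h\bar u$. The result is
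$$(\bar y-\bar y_h,v)+\beta(\nabla\theta,\nabla v)\le-\int_{\mathfrak C}v\,d\nu\le C\delta_h^2.\tag{5.4}$$
The first term on the left satisfies
$$(\bar y-\bar y_h,v)=\|v\|^2+(\bar y-y_h,v)\ge-\tfrac14\|\bar y-y_h\|^2\ge-C\delta_h^4.$$
For the second, (5.1), (5.2) and (3.1) give
$$(\nabla\theta,\nabla v)=\langle\theta,\theta\rangle+\sigma(\theta)+2\varepsilon(\theta,\Delta\chi)\ge\|\theta\|^2-C\delta_h\|\theta\|.$$
Therefore $\|\theta\|^2\le C\delta_h\|\theta\|+C\delta_h^2$, which proves the lemma for $h$ below some $h_0>0$.

If $h\ge h_0$, all the $h_T$ are bounded away from zero, so the cost of $I_h\bar y$ in (3.2) is bounded by an inverse estimate. Hence $\|\bar u_h\|$ and $\|\theta\|$ are bounded, while $\delta_h\ge h_0^\tau$. $\square$

### 5.2 Error estimates

The following theorem contains Theorems 5.4 and 6.1 of Brenner *et al.* (2020).

**THEOREM 5.2** Let the data be as in Section 1 and the meshes as in Section 4. For either of the two methods (3.2),
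$$\|\bar u-\bar u_h\|_{L_2(\Omega)}+\|\bar y-\bar y_h\|_{L_2(\Omega)}+|\bar y-\bar y_h|_{H^1(\Omega)}\le C\big(|\ln h|^{\frac12}h+h^\tau\big).$$

*Proof.* By (3.1), (5.1), (5.2) and Lemma 5.1,
$$|(\nabla e,\nabla w)|\le C\delta_h\|w\|\qquad\forall w\in\mathring V_h.\tag{5.5}$$
The choice $w=e$ and the Poincaré inequality give $\|e\|_{H^1(\Omega)}\le C\delta_h$. Since $\bar u-\bar u_h=(\bar u-R_h\bar u)+\theta$ and $\bar y-\bar y_h=(\bar y-R_h\bar y)+e$, the theorem follows from (4.5) and Lemma 5.1. $\square$

We also recover their $L_\infty$ estimates (Theorems 5.5 and 6.2), using the idea behind their Lemma 4.1.

**THEOREM 5.3** Under the assumptions of Theorem 5.2, both methods satisfy
$$\|\bar y-\bar y_h\|_{L_\infty(\Omega)}\le C\big(|\ln h|^{\frac12}h+h^\tau\big)+\|\bar y-R_h\bar y\|_{L_\infty(\Omega)}.$$
In particular, this error is at most $C(1+|\ln h|)^{\frac12}h^\tau$ if $d=2$, and at most $Ch^{\alpha-\frac12}$ if $d=3$.

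*Proof.* By (5.5) there is $f\in\mathring V_h$ with $\|f\|\le C\delta_h$ and $(f,w)=(\nabla e,\nabla w)$ for all $w\in\mathring V_h$. Then $e=R_hz$, where $z\in\mathring E$ solves $-\Delta z=f$. From (1.1) and (4.6) we get $\|e\|_{L_\infty(\Omega)}\le C\delta_h$. The triangle inequality gives the first assertion, and (4.6) gives the second. $\square$

## 6. Concluding remarks

The analysis of the constraint comes down to the single inequality (5.4). The inner product enters only through (3.1), so Theorems 5.2 and 5.3 hold for every inner product with these properties. The logarithm in (1.3) enters only through Lemma 4.2. The rates are those of Brenner *et al.* (2020), and we do not address the higher rates observed in some of their computations.

## Appendix A. Proof of Lemma 2.1

We follow the potential-theoretic approach of Frehse (1973) and Caffarelli & Friedman (1979). The passage from boundedness to $H^1$ regularity also appears in Casas *et al.* (2014). Define
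$$\Gamma(x)=-\frac{\ln|x|}{2\pi},\quad F(x)=\frac{|x|^2(1-\ln|x|)}{8\pi}\quad(d=2),\qquad\Gamma(x)=\frac1{4\pi|x|},\quad F(x)=\frac{|x|}{8\pi}\quad(d=3).$$
Then $\Gamma$ is the fundamental solution of $-\Delta$, $\Delta F=\Gamma$, and $|\partial_i\partial_jF|\le\Gamma+C$ on bounded sets. The potential $U(x)=\int_{\mathfrak C}\Gamma(x-x')\,d\nu(x')$ is locally bounded below, and it is lower semicontinuous by Fatou's lemma.

By (2.2), the function $w=\beta\bar y-F*\nu$ satisfies $\Delta^2w=y_d-\bar y\in L_2(\Omega)$. Hence $w\in H^4_{\rm loc}(\Omega)\subset C^2(\Omega)$, and
$$\beta\bar y=w+F*\nu,\qquad-\beta\bar u=\Delta w+U,\qquad|\partial_i\partial_j(F*\nu)|\le U+C\quad\text{in }\Omega.$$
It suffices to show that $U$ is locally bounded and belongs to $H^1_{\rm loc}(\mathbb R^d)$. We may assume $\mathfrak C\ne\emptyset$.

Let $M=\|\beta\Delta\psi-\Delta w\|_{L_\infty(G)}$, so that $\beta\Delta(\psi-\bar y)\le M-U$ in $G$. If $U(x_0)>M$ at some $x_0\in\mathfrak C$, then $\Delta(\psi-\bar y)\le-c<0$ near $x_0$. This contradicts the mean value inequality, because the continuous function $\psi-\bar y$ has a minimum at $x_0$. Thus $U\le M$ on $\mathfrak C$.

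For any $x\in\mathbb R^d$, let $x_0$ be a nearest point of $\mathfrak C$. For $x'\in\mathfrak C$ we have $|x_0-x'|\le2|x-x'|$, and so $\Gamma(x-x')\le\Gamma((x_0-x')/2)$. It follows that $U(x)\le M+\nu(\mathfrak C)$ if $d=2$, and $U(x)\le2M$ if $d=3$.

Finally, the mollifications $U_t$ and $\nu_t$ satisfy $-\Delta U_t=\nu_t$. For non-negative $\varphi\in C_c^\infty(\mathbb R^d)$,
$$\int\varphi|\nabla U_t|^2\,dx=\int\varphi\,U_t\,\nu_t\,dx+\frac12\int U_t^2\,\Delta\varphi\,dx.$$
The right-hand side stays bounded as $t\to0$, so $U\in H^1_{\rm loc}(\mathbb R^d)$. $\square$

## Appendix B. Proof of Lemma 4.2

We use a Campanato iteration. Dolzmann (1999) and Diening *et al.* (2026) apply such iterations to the gradient of the Ritz projection, whereas here it is enough to follow the oscillation of the error itself. The cut-off argument in Step 1 is a crude form of the one in Nitsche & Schatz (1974).

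Let $\xi=\bar y-R_h\bar y$, $\eta=\bar y-I_h\bar y$ and $r_0=\frac12\operatorname{dist}(G,\partial\Omega)$. Fix $x_0\in G$, and let $B_r$ be the ball of radius $r$ about $x_0$. Denote by $m_r$ the mean of $\xi$ over $B_r$, and put
$$\|f\|_r^2=\frac1{|B_r|}\int_{B_r}|f|^2\,dx,\qquad\Phi(r)=\|\xi-m_r\|_r.$$
For small $h$, on the elements that meet $B_{r_0}$ we have $h_T\approx h$ and, by Lemma 2.1 and (4.2),
$$|\eta|+h|\nabla\eta|\le Ch^2.\tag{B.1}$$
In Steps 1 and 2 we take $0<\kappa\le\frac18$ and $\kappa^{-6}h\le r\le r_0$. The constants there do not depend on $\kappa$, $r$ or $x_0$.

*Step 1: a gradient bound.* Let $\rho=I_h\xi-m_r\in V_h$. Then $\xi-m_r=\rho+\eta$ and $\|\rho\|_r\le\Phi(r)+Ch^2$. Choose a cut-off function $0\le\omega\le1$ that equals $1$ on $B_{r/2}$, vanishes outside $B_{3r/4}$ and satisfies $|\nabla\omega|\le C/r$. With $v=I_h(\omega\rho)\in\mathring V_h$, equation (4.4) gives
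$$\int_\Omega\omega|\nabla\rho|^2\,dx=(\nabla\rho,\omega\nabla\rho-\nabla v)-(\nabla\eta,\nabla v).$$
Only elements $T\subset B_r$ contribute. At a point $x$ of such an element,
$$|\nabla\rho|+|\nabla v|\le Ch^{-1}\|\rho\|_{L_\infty(T)},\qquad|\omega(x)\nabla\rho-\nabla v|=\big|\nabla I_h[(\omega(x)-\omega)\rho]\big|\le Cr^{-1}\|\rho\|_{L_\infty(T)}.$$
Using (B.1) and $|T|\,\|\rho\|_{L_\infty(T)}^2\le C\|\rho\|_{L_2(T)}^2$, we find
$$h^2\|\nabla\rho\|_{r/2}^2\le C\Big(\frac hr\|\rho\|_r^2+h^2\|\rho\|_r\Big)\le C\big(\kappa^3\|\rho\|_r+\kappa^{-3}h^2\big)^2.$$
Therefore
$$h\|\nabla\xi\|_{r/2}\le C\big(\kappa^3\Phi(r)+\kappa^{-3}h^2\big).\tag{B.2}$$

*Step 2: harmonic approximation.* We extend functions $w\in H_0^2(B_{r/4})$ by zero. They satisfy $\|D^2w\|=\|\Delta w\|$, so their Laplacians form a closed subspace of $L_2(B_{r/4})$. Its orthogonal complement consists of harmonic functions. Hence on $B_{r/4}$ we can write
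$$\xi-m_r=\Delta w+H,$$
where $w\in H_0^2(B_{r/4})$ and $H$ is harmonic with $\|H\|_{r/4}\le C\Phi(r)$. In particular $|\nabla H|\le C\Phi(r)/r$ on $B_{r/8}$. By orthogonality, (4.4) and the $H^2$ interpolation estimate,
$$\|\Delta w\|^2=-(\nabla\xi,\nabla(w-I_hw))\le Ch\|\nabla\xi\|_{L_2(B_{r/2})}\|\Delta w\|.$$
Thus $\|\Delta w\|_{\kappa r}\le C\kappa^{-d/2}h\|\nabla\xi\|_{r/2}$. Since $d/2\le2$, (B.2) yields
$$\Phi(\kappa r)\le\|H-H(x_0)\|_{\kappa r}+\|\Delta w\|_{\kappa r}\le C_*\kappa\,\Phi(r)+C\kappa^{-5}h^2.\tag{B.3}$$

*Step 3: summation.* Fix $\kappa$ with $C_*\kappa\le\frac12$, and let $h\le\min(\frac12,\kappa^6r_0)$. Set $r_j=\kappa^jr_0$, and let $J$ be the first index with $r_J<\kappa^{-6}h$. Then $J\le C|\ln h|$, and (B.3) implies
$$\sum_{j=0}^J\Phi(r_j)\le2\Phi(r_0)+CJh^2.$$
Consecutive means satisfy $|m_{r_{j+1}}-m_{r_j}|\le C\Phi(r_j)$. Since $h<r_J\le Ch$, an element containing $x_0$ lies in $B_{r_J}$ and has comparable volume. An inverse estimate for $I_h\xi-m_{r_J}$ on this element and (B.1) give $|\xi(x_0)-m_{r_J}|\le C(\Phi(r_J)+h^2)$. Adding these bounds, we conclude that
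$$|\xi(x_0)|\le|m_{r_0}|+C\big(\Phi(r_0)+Jh^2\big)\le C\big(\|\xi\|+|\ln h|h^2\big).\qquad\square$$

## References

- BABUŠKA, I., KELLOGG, R. & PITKÄRANTA, J. (1979) Direct and inverse error estimates for finite elements with mesh refinements. *Numer. Math.*, **33**, 447–471.
- BRENNER, S. (2020) Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141.
- BRENNER, S. & SCOTT, L. (2008) *The Mathematical Theory of Finite Element Methods*, 3rd edn. New York: Springer.
- BRENNER, S. & SUNG, L.-Y. (2017) A new convergence analysis of finite element methods for elliptic distributed optimal control problems with pointwise state constraints. *SIAM J. Control Optim.*, **55**, 2289–2304.
- BRENNER, S., SUNG, L.-Y. & GEDICKE, J. (2020) $P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints. *IMA J. Numer. Anal.*, **40**, 1–28.
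- CAFFARELLI, L. & FRIEDMAN, A. (1979) The obstacle problem for the biharmonic operator. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, **6**, 151–184.
- CASAS, E. (1986) Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, **24**, 1309–1318.
- CASAS, E., MATEOS, M. & VEXLER, B. (2014) New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, **20**, 803–822.
- CIARLET, P. & RAVIART, P.-A. (1974) A mixed finite element method for the biharmonic equation. *Mathematical Aspects of Finite Elements in Partial Differential Equations* (C. de Boor ed.). New York: Academic Press, pp. 125–145.
- DAUGE, M. (1988) *Elliptic Boundary Value Problems on Corner Domains*. Lecture Notes in Mathematics, vol. 1341. Berlin: Springer.
- DECKELNICK, K. & HINZE, M. (2007) Convergence of a finite element approximation to a state-constrained elliptic control problem. *SIAM J. Numer. Anal.*, **45**, 1937–1953.
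- DIENING, L., ROLFES, J. & SALGADO, A. (2026) Regularity transfer for the Ritz projection. arXiv:2611.26099.
- DOLZMANN, G. (1999) Optimal convergence for the finite element method in Campanato spaces. *Math. Comp.*, **68**, 1397–1427.
- DUPONT, T. & SCOTT, R. (1980) Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, **34**, 441–463.
- FREHSE, J. (1971) Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, **36**, 140–149.
- FREHSE, J. (1973) On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.*, **9**, 91–103.
- GRISVARD, P. (1985) *Elliptic Problems in Nonsmooth Domains*. Boston: Pitman.
- LIU, S., TAN, Z. & ZHANG, Y. (2023) Discontinuous Galerkin methods for an elliptic optimal control problem with a general state equation and pointwise state constraints. arXiv:2303.04973.
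- MEYER, C. (2008) Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. *Control Cybernet.*, **37**, 51–83.
- NITSCHE, J. & SCHATZ, A. (1974) Interior estimates for Ritz–Galerkin methods. *Math. Comp.*, **28**, 937–958.
- SCHATZ, A. & WAHLBIN, L. (1977) Interior maximum norm estimates for finite element methods. *Math. Comp.*, **31**, 414–442.
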